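# The Complexity of Gaussian Process Regression with Tensor Product Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor product structure is a standard route to fast Gaussian process (GP) inference. On scattered inputs it is known to speed up the assembly of the linear system, but solving that system has remained expensive. We determine when the solve can be fast, for the exact GP with a tensor product Matérn kernel on $N$ arbitrary inputs in a bounded domain of fixed dimension.

For smoothness $\nu\ge1/2$ and noise variance $\sigma^2$, we compute the posterior mean in $(N+\sqrt N/\sigma)^{1+o(1)}$ operations. This is almost linear whenever $\sigma^2\ge1/N$. At polynomially small noise, in contrast, the problem is *equivalent to solving arbitrary sparse linear systems* of polynomial condition number. This holds for every $\nu>0$ and already in two dimensions. For $\nu=1/2$ the two regimes meet: almost linear time at noise $N^{-1-\theta}$, for any $\theta>0$, would give almost linear time for all bounded-degree systems of small polynomial condition number. At polynomially small noise we also show that the marginal likelihood and the posterior variances require time $N^{2-o(1)}$ under the $k$-Cycle hypothesis, and that sparse inverse Cholesky approximations require $\Omega(N^2)$ entries unconditionally.

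## 1 Introduction

Gaussian processes (GPs, Rasmussen & Williams, 2006) are priors over functions for which regression can be carried out in closed form. Evaluating the formulas on $N$ observations takes $O(N^3)$ operations, and much of the GP literature is about avoiding this cost.

A common remedy is to expand the kernel in $M$ basis functions (BFs), as in the Hilbert-space GP of Solin & Särkkä (2020). One forms an $M\times M$ precision matrix in $O(NM^2)$ operations and factors it in $O(M^3)$. For tensor product kernels, Viset et al. (2024) used Hankel–Toeplitz structure to lower the first cost to $O(NM)$, and left the second as a remaining bottleneck. Rough kernels, large domains and low noise all call for large $M$. The underlying question is therefore whether tensor product structure permits inference in almost linear time with no loss of accuracy.

There is evidence that it should. Product Matérn kernels have fast exact solvers in one dimension and on grids, and fast matrix–vector products on scattered data. We show that on scattered data the answer depends on the noise. Our contributions are the following.

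- **An almost linear algorithm.** For $\nu\ge1/2$ and arbitrary inputs in a bounded domain, we compute the posterior mean of the exact GP in $N^{1+o(1)}$ operations when $\sigma^2\ge1/N$. At constant noise this holds for all domains and lengthscales (Theorem 1).
- **Universality in the plane.** For any sparse sign matrix we construct a planar design of proportional size on which GP regression computes a weighted projection onto its null space (Theorem 2). Consequently, low-noise regression has the same complexity exponent as general sparse linear systems (Corollary 1).
- **A sharp threshold.** For the kernel $e^{-\|x-x'\|_1}$, hardness begins at the noise exponent where our algorithm stops being almost linear (Corollary 2).
- **Quadratic lower bounds.** We obtain conditional bounds for the marginal likelihood and the variances (Corollary 3), and an unconditional bound for Vecchia-type approximations (Corollary 4).

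## 2 Background

Let $f\sim\mathcal{GP}(0,\kappa)$ be observed as $y_n\sim\mathcal N(f(x_n),\sigma^2)$ at $x_1,\dots,x_N\in\mathbb R^D$, and let $K_{nn'}=\kappa(x_n,x_{n'})$. Define

$$\alpha=(K+\sigma^2I)^{-1}y,\qquad G=\sigma^2(K+\sigma^2I)^{-1}.\tag{1}$$

The posterior mean at $x_\star$ is $\sum_n\alpha_n\kappa(x_\star,x_n)$. At the training inputs, the posterior mean is $(I-G)y$ and the posterior covariance is $\sigma^2(I-G)$. The marginal log-likelihood (MLL) is $-\frac12y^\top\alpha-\frac12\log\det(K+\sigma^2I)-\frac N2\log2\pi$.

We take $N\ge2$ and $\sigma\le1$, and put $R=N/\sigma^2$. Time means the number of arithmetic operations and kernel evaluations, with coordinates given in binary. Algorithms may be randomized. Our hardness reductions use numbers of logarithmic length, so they also hold for bit complexity. Unmarked norms are Euclidean or spectral, and $A\asymp A'$ means $cA\preceq A'\preceq CA$ for positive constants $c,C$.

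### 2.1 Basis Function Approximations

A BF model replaces $K$ by $\Phi\Phi^\top$, where row $\phi_n^\top$ of $\Phi$ contains the weighted BFs at $x_n$. The identity

$$(\Phi\Phi^\top+\sigma^2I)^{-1}=\sigma^{-2}\big(I-\Phi(\Phi^\top\Phi+\sigma^2I)^{-1}\Phi^\top\big)\tag{2}$$

moves the work to the precision matrix $\Phi^\top\Phi$. We use a BF model only as a preconditioner, so it causes no error in the answer.

## 3 Methods

We prove two theorems, an algorithm and a reduction. Both concern the kernel

$$\kappa(x,x')=\prod_{d=1}^D\kappa_\nu\big(x^{(d)}-x'^{(d)}\big),\qquad \kappa_\nu(t)=\int e^{i\omega t}S(\omega)\,d\omega,\qquad S(\omega)\asymp(1+|\omega|)^{-2\nu-1}.$$

Here $\kappa_\nu$ is the Matérn kernel of unit variance and unit lengthscale. Other lengthscales are absorbed into the inputs. The reproducing kernel Hilbert space of $\kappa_\nu$ is the Sobolev space $H^{\nu+1/2}(\mathbb R)$, with an equivalent norm. We fix $\nu$ and $D$, and constants may depend on them. We write $Q\le N$ for the number of cubes of the integer grid that contain an input.

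### 3.1 Sparse Representations of the Kernel Matrix

The first lemma is the familiar one-dimensional multipole construction, applied in each coordinate.

**Lemma 1.** *For $0<\xi<1/2$, one can compute sparse matrices $U,V$ in time $N\,\mathrm{polylog}(N/\xi)$ such that every entry of $K-UV^\top$ has modulus at most $\xi$. The entries of $U$ and $V$, and their numbers of nonzeros per row, are bounded by $\mathrm{polylog}(1/\xi)$.*

*Proof.* Let $D=1$. The Matérn kernel is an average of functions $e^{-ut^2}$ with $u>0$. It is therefore analytic and bounded by one in the sectors $|\operatorname{Im}t|<|\operatorname{Re}t|$. For $J=O(\log(1/\xi))$, partition $\mathbb R^2$ into products $I\times I'$ of dyadic intervals of equal length, of three types:

1. intervals of length one that do not touch;
2. intervals of length $2^{-j}$, $1\le j\le J$, that do not touch but whose parents touch or coincide;
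3. intervals of length $2^{-J}$ that touch or coincide.

On type 3, replace $\kappa_\nu(x-x')$ by one, using Hölder continuity. On type 1 at distance above $C\log(1/\xi)$, replace it by zero, using exponential decay. Elsewhere, interpolate in $x$ at $O(\log(1/\xi))$ Chebyshev points. The interpolation converges geometrically because the Bernstein ellipse of $I$ with parameter 2, shifted by $-x'$, lies in one of the sectors.

This gives an expansion $\sum_au_a(x)v_a(x')$ in which $O(\log^2(1/\xi))$ functions are nonzero at any point. For $D>1$, multiply $D$ such expansions of accuracy $\xi/2^D$. ∎

**Lemma 2.** *In time $N\,\mathrm{polylog}\,R$ one can compute a matrix $\Phi$ with $\Phi\Phi^\top+\sigma^2I\asymp K+\sigma^2I$, whose rows have norm $O(1)$ and $O(\log^DR)$ nonzeros. If $\nu\ge1/2$, then for every $\lambda>0$,*

$$\sum_n\phi_n^\top(\Phi^\top\Phi+\lambda I)^{-1}\phi_n\le C(\log R)^D\sqrt{QN/\lambda}.\tag{3}$$

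*Proof.* Let $\varphi$ be a cardinal B-spline of order greater than $\nu+1$. The multilevel characterization of Sobolev spaces (DeVore & Popov, 1988; Oswald, 1994) states that $\|f\|^2_{H^{\nu+1/2}}$ is equivalent to the infimum of $\sum c_{jl}^2$ over all expansions

$$f(x)=\sum_{j\ge0}\sum_{l\in\mathbb Z}c_{jl}\,2^{-\nu j}\varphi(2^jx-l).$$

Equivalent norms have kernels that dominate each other up to constants in the positive semidefinite order (Aronszajn, 1950). The Schur product theorem preserves this under products. Hence the tensor products of the functions $2^{-\nu j}\varphi(2^jx-l)$ generate a kernel matrix that is $\asymp K$.

Keep the levels $\mathbf j\in\{0,\dots,J\}^D$ and discard zero columns. The omitted part is positive semidefinite with trace at most $CN4^{-\nu J}$, which is below $\sigma^2$ for some $J=O(\log R)$.

Put $W=\Phi^\top\Phi$. The left side of (3) is $\operatorname{tr}W(W+\lambda I)^{-1}\le\sum_a\min(1,W_{aa}/\lambda)$. Level $\mathbf j$ has at most $CQ2^{|\mathbf j|_1}$ columns, whose diagonal entries sum to at most $N4^{-\nu|\mathbf j|_1}$. Its contribution is thus at most

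$$\min\big(CQ2^{|\mathbf j|_1},\,N2^{-|\mathbf j|_1}/\lambda\big)\le C\sqrt{QN/\lambda}.$$

Summing over levels proves (3). ∎

### 3.2 Spectral Gaps and Projections

We identify $w\in\mathbb R^N$ with the signed measure that has mass $w_n$ at $x_n$. Then $w^\top Kw$ is the squared norm of $f\mapsto\sum_nw_nf(x_n)$ on the Hilbert space of $\kappa$. Test functions bound this norm from below.

**Lemma 3.** *Let $D=2$, and fix smooth functions $\psi_1,\psi_2$ supported in $(-\frac12,\frac12)$. Let the real numbers $(u_a)$ be $h_1$-separated and $(v_b)$ be $h_2$-separated, where $h_1,h_2\le1$. Then*

$$w^\top Kw\ge c(h_1h_2)^{2\nu}\sum_{a,b}\Big(\sum_nw_n\,\psi_1\Big(\frac{x_n^{(1)}-u_a}{h_1}\Big)\psi_2\Big(\frac{x_n^{(2)}-v_b}{h_2}\Big)\Big)^2 .$$

*Proof.* Define $T_1z=\sum_az_a\psi_1((\cdot-u_a)/h_1)$, and $T_2$ likewise. The supports are disjoint, so $\|T_1z\|_{H^r}\le Ch_1^{1/2-r}\|z\|$ for each integer $r\ge0$. Interpolation gives the same bound for $r=\nu+1/2$. Thus $\|T_1\otimes T_2\|\le C(h_1h_2)^{-\nu}$. The double sum equals $\|(T_1\otimes T_2)^*w\|^2$. ∎

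When the noise variance lies in a spectral gap of $K$, regression becomes a projection. We write $P_Z$ for the orthogonal projector onto $Z$.

**Lemma 4.** *Suppose that $w^\top Kw\le\lambda_-\|w\|^2$ on a subspace $Z$, and that $w^\top Kw\ge\lambda_+\operatorname{dist}(w,Z)^2$ for all $w$. If $4\lambda_-/\varepsilon^2\le\sigma^2\le\varepsilon^2\lambda_+/4$, then $\|G-P_Z\|\le\varepsilon$.*

*Proof.* Since $(I-G)^2\preceq K/\sigma^2$, we have $\|(I-G)P_Z\|^2\le\lambda_-/\sigma^2$. Since $GKG\preceq\sigma^2I$, we have $\|(I-P_Z)G\|^2\le\sigma^2/\lambda_+$. Now write $G-P_Z=G(I-P_Z)-(I-G)P_Z$. ∎

### 3.3 Main Results

Our first theorem solves the regression problem without forming or factoring a dense matrix.

**Theorem 1.** *Let $\nu\ge1/2$ and $0<\varepsilon<1/2$. For arbitrary inputs, one can compute $\alpha$, and the posterior mean at any $N$ test inputs, to error $\varepsilon\|y\|$ in time*

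$$\Big(N+2^{O(\sqrt{\log R})}\,\frac{\sqrt{QN}}{\sigma}\Big)\,\mathrm{polylog}(R/\varepsilon),$$

*with probability at least $1-1/N$.*

*Proof.* We use two standard facts.

- *Chebyshev iteration* (see Spielman & Teng, 2014). Let $Y$ be symmetric with $uH^{-1}\preceq Y\preceq vH^{-1}$. Then $O(\sqrt{v/u}\,\log(2/\xi))$ products with $Y$ and $H$ apply a symmetric matrix lying between $(1-\xi)H^{-1}$ and $(1+\xi)H^{-1}$.
- *Row sampling* (the matrix Chernoff bound, Tropp, 2012). Let $H=\Phi^\top\Phi+\lambda I$ and $\tau_n\ge\phi_n^\top H^{-1}\phi_n$. Keep row $n$ with probability $\pi_n=\min(1,C\tau_n\log R)$ and scale it by $\pi_n^{-1/2}$. With probability $1-R^{-10}$, the sample $\tilde\Phi$ satisfies $\frac12H\preceq\tilde\Phi^\top\tilde\Phi+\lambda I\preceq2H$.

Take $\Phi$ from Lemma 2. Put $\Gamma=2^{\lceil\sqrt{\log R}\rceil}$, $\lambda_i=\Gamma^i\sigma^2$ and $H_i=\Phi^\top\Phi+\lambda_iI$. Let $L=O(\sqrt{\log R})$ be the first index with $\lambda_L\ge\operatorname{tr}\Phi^\top\Phi$. For $i=L,\dots,0$ we build a row sample $\Phi_i$ and a symmetric operator $Y_i$ such that

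$$\tfrac12H_i\preceq\tilde H_i:=\Phi_i^\top\Phi_i+\lambda_iI\preceq2H_i,\qquad \tfrac12\tilde H_i^{-1}\preceq Y_i\preceq2\tilde H_i^{-1}.$$

Let $\mathcal C_i$ be the set of columns in which at least one of $\Phi_i,\dots,\Phi_L$ is nonzero. The operator $Y_i$ will act as $\lambda_i^{-1}I$ outside $\mathcal C_i$. We start with empty $\Phi_L$ and $Y_L=\lambda_L^{-1}I$.

Suppose level $i+1$ has been built. Then

$$\phi_n^\top H_{i+1}^{-1}\phi_n\asymp\left\|\begin{bmatrix}\Phi_{i+1}\\ \sqrt{\lambda_{i+1}}\,I\end{bmatrix}Y_{i+1}\phi_n\right\|^2 .$$

A Johnson–Lindenstrauss sketch with $O(\log R)$ rows estimates all these norms within a factor of two. It costs $O(\log R)$ applications of $Y_{i+1}$ and $N\,\mathrm{polylog}\,R$ further operations. Since $H_i^{-1}\preceq\Gamma H_{i+1}^{-1}$, multiplying the estimates by $C\Gamma$ gives admissible $\tau_n$ for level $i$. Sample $\Phi_i$ accordingly. By (3), with high probability both $|\mathcal C_i|$ and the number of nonzeros of $\Phi_i$ are at most

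$$m_i=\Gamma\sqrt{QN/\lambda_i}\;\mathrm{polylog}\,R .$$

On $\mathcal C_i$, the operator $Y_{i+1}$ preconditions $\tilde H_i$ with ratio $v/u=O(\Gamma)$. Define $Y_i$ there by Chebyshev iteration with $\xi=1/2$. The cost $T_i$ of applying it on $\mathcal C_i$ obeys $T_i\le C\sqrt\Gamma\,(m_i+T_{i+1})$, with $T_L=0$. Since $m_i$ falls by a factor $\sqrt\Gamma$ per level, every $T_i$ is at most

$$L\,C^L\sqrt\Gamma\,m_0=2^{O(\sqrt{\log R})}\sqrt{QN}/\sigma .$$

Now $Y_0\asymp H_0^{-1}$. Use it to apply $H_0^{-1}$ with accuracy $\xi=c/R$, and insert the result in (2). The error is at most $\xi/\sigma^2=c/N$, while $\|\Phi\Phi^\top+\sigma^2I\|=O(N)$. For small $c$ we therefore obtain a symmetric operator that is $\asymp(K+\sigma^2I)^{-1}$.

A last Chebyshev iteration finds $\alpha$ in $O(\log(R/\varepsilon))$ steps. In it we replace $K$ by the symmetric part of $UV^\top$ from Lemma 1, with entrywise accuracy $(\varepsilon/R)^C$. This changes $\alpha$ by at most $2N\sigma^{-4}(\varepsilon/R)^C\|y\|$. Computing $\alpha$ to accuracy $\varepsilon\|y\|/(4N)$ and applying Lemma 1 to the training and test inputs together gives the predictions. A union bound over the levels controls the failure probability. ∎

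> **Algorithm 1.** Posterior mean for a tensor product Matérn kernel.
>
> 1. Form the sparse matrices $U$, $V$ and $\Phi$.
> 2. For $i=L-1,\dots,0$, estimate sampling probabilities with $Y_{i+1}$, draw $\Phi_i$, and define $Y_i$ by Chebyshev iteration.
> 3. Turn $Y_0$ into a preconditioner for $K+\sigma^2I$ using (2).
> 4. Solve for $\alpha$ and predict, using $U$ and $V$ for kernel products.

One might hope to replace the factor $1/\sigma$ by a power of $\log(1/\sigma)$. Our second theorem identifies the obstacle.

**Theorem 2.** *Let $\nu>0$, $D\ge2$ and $0<\varepsilon<1/2$. Let $B\in\{0,\pm1\}^{m\times n}$ have $s$ nonzeros, with between 1 and $\Delta$ in each row and column. Suppose its nonzero singular values are at least $1/\chi$, where $\chi\ge2$. In expected time $s\,\mathrm{polylog}(s\chi/\varepsilon)$ one can construct $N=\Theta(s)$ distinct inputs in $[0,1]^D$, a noise level $\sigma\le1$, and a matrix $E\in\mathbb Z^{N\times n}$ such that*

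$$\|G-P_Z\|\le\varepsilon,\qquad Z=E\ker B .$$

*Each row of $E$ has exactly one nonzero. Column $i$ of $E$ contains an entry 1 and has squared norm $e_0d_i$, where $d_i$ counts the nonzeros in column $i$ of $B$ and $e_0$ is a constant. The coordinates have $O(\log(s\chi/\varepsilon))$ bits, and*

$$\sigma^2\ge(s\chi/\varepsilon)^{-C}\ \text{ for every }\nu,\qquad \sigma^2\ge N^{-1}(\Delta\chi/\varepsilon)^{-C}\ \text{ for }\nu=\tfrac12 .$$

The idea is as follows. In a small square, a finite difference of $f$ along a slanted line is nearly a sum of two terms. One belongs to the thin vertical strip containing the points, and the other to the thin horizontal strip. Strips that merely cross hardly interact, so they can serve as wires, and planarity places no restriction on the wiring.

*Proof.* Setting the other coordinates to zero, we may assume $D=2$. Let $p=\lceil\nu\rceil$.

**Step 1: stencils and tracks.** A *stencil* $e$ consists of the points $z_e+j\eta(a_e,1)$, $0\le j\le p$, where $\eta>0$ is chosen below. It is *short* if $a_e=1$ and *long* if $a_e=2$. It has *amplitude* $t$ if its masses are $t(-1)^j\binom pj$.

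A *horizontal track* is a set of $p+1$ values of the second coordinate at spacing $\eta$. A *vertical track* is a set of $2p+1$ values of the first coordinate at spacing $\eta$. We call these values *slots* and number them from zero. Every stencil lies on one track of each kind. Every vertical track carries one long stencil starting at slot 0, and $p+1$ short stencils starting at slots $o=0,\dots,p$.

Column $i$ of $B$ receives a ring of $2d_i$ vertical tracks, indexed cyclically. To *link* two stencils means to give them a horizontal track of their own. For $l=1,\dots,d_i$:

- link short stencil $o$ of track $2l-1$ with short stencil $o$ of track $2l$, for each $o<p$;
- link short stencil $p$ of track $2l$ with short stencil $p$ of track $2l+1$.

Row $r$ of $B$ receives two horizontal tracks $r^+$ and $r^-$. Let $B_{ri}$ be the $l$-th nonzero of column $i$. If $B_{ri}=1$, put the long stencil of track $2l-1$ on $r^+$ and that of track $2l$ on $r^-$. If $B_{ri}=-1$, exchange them.

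Every stencil is now assigned, and $N=2(p+1)(p+2)s$. All stencils on a given horizontal track have the same $a_e$.

**Step 2: the equations.** Let $Fw=0$ denote the following system.

- (a) On each stencil, $\sum_jj^lw_j=0$ for $0\le l<p$.
- (b) The total mass in each slot of each vertical track is zero.
- (c) The total mass in each slot of each horizontal track is zero.

Equations (a) say that every stencil has an amplitude. On a vertical track with long amplitude $t$ and short amplitudes $t_o$, equations (b) then become the polynomial identity

$$t(1-z^2)^p+\sum_ot_oz^o(1-z)^p=0.$$

This holds exactly when $t_o=-\binom po t$ for all $o$. Equations (c) say that the amplitudes on each horizontal track sum to zero. The links therefore force the long amplitudes in ring $i$ to alternate as $u_i,-u_i,\dots$, and the tracks $r^\pm$ impose $\pm(Bu)_r=0$. Let $Eu$ be the vector of masses with these amplitudes. Then $E$ has the stated form, and $\ker F=Z$.

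We need a quantitative version. Given any $w$, let $u_i$ be its mass at the first point of the first long stencil in ring $i$. On one vertical track, (a) and (b) form a fixed finite system with a one-dimensional solution space. So, up to a constant times the local residual, $w$ agrees there with the solution determined by the first mass of the long stencil. The links bound the sum of consecutive such masses by a constant times the neighboring residuals. Summing around rings of length at most $2\Delta$ and using Cauchy–Schwarz gives the first inequality in

$$\|w-Eu\|\le C\Delta\|Fw\|,\qquad \|Bu\|\le\|FEu\|\le C\Delta^{3/2}\|Fw\|.\tag{4}$$

The second follows from $\|F\|\le C\sqrt\Delta$. As $\|E\|\le C\sqrt\Delta$ and $\operatorname{dist}(u,\ker B)\le\chi\|Bu\|$, we obtain

$$\operatorname{dist}(w,Z)\le C\Delta^2\chi\,\|Fw\|.\tag{5}$$

**Step 3: placement.** Put $\Delta'=\max(\Delta,p+2)$ and $q=\lceil\sqrt N\rceil$. Let $P$ be the least power of two with $P\ge4\Delta'^2q$. We color the tracks of each kind from $\{0,\dots,P-1\}$, using each color at most $q$ times, so that distinct stencils get distinct pairs of colors.

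Color the vertical tracks first, giving different colors to those that have stencils on a common horizontal track. At most $\Delta'^2+q$ colors are excluded at each choice. Then color the horizontal tracks. Each vertical color occurs on at most $\Delta'q$ stencils, so at most $\Delta'^2q+q$ colors are excluded at each choice. In both phases a random color is admissible with probability at least $1/2$. Storing the used pairs in search trees gives expected time $O(N\log N)$.

Let $\delta\le1/4$ be a power of two, and set

$$h=\delta/P,\qquad \eta=h^g,\qquad g=\Big\lceil\frac{2\nu-p+1}{\nu-p+1}\Big\rceil\ge2 .$$

On each axis, place the tracks of color $b$ one after another in the band $[bh,bh+h/4]$, with slots at spacing $\eta$. They fit because $(2p+1)q\eta\le h/4$. All inputs lie in $[0,\delta]^2$, and each product of two bands contains at most one stencil.

**Step 4: violating the equations gives large variance.** Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Apply Lemma 3 with bumps of width $\eta$ at the slots of one axis, and a single bump of width one at the origin of the other. This shows that $w^\top Kw$ is at least $c\eta^{2\nu}$ times the squared residual of (b), and likewise of (c).

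Next use width $h$ on both axes, centers at the multiples of $h$, and $\psi_1(x)=x^l\psi(x)$, $\psi_2=\psi$, for each $l<p$. Stencil $e$ contributes the values $\sum_jw_j(\xi_e+ja_e\eta/h)^l$, where $0\le\xi_e\le1/4$. By the binomial theorem, each $(a_e\eta/h)^l\sum_jj^lw_j$ is a combination of these values with bounded coefficients. So $w^\top Kw$ is at least $ch^{4\nu}(\eta/h)^{2p-2}$ times the squared residual of (a). The choice of $g$ makes this factor at least $c\eta^{2\nu}$. Hence

$$w^\top Kw\ge c\eta^{2\nu}\|Fw\|^2.\tag{6}$$

By (5), we may take $\lambda_+=c\eta^{2\nu}/(\Delta^4\chi^2)$ in Lemma 4.

**Step 5: satisfying the equations gives small variance.** Let $w\in Z$ have amplitudes $t_e$, and put $T=\sum_e|t_e|\le\sqrt N\|w\|$. Its Fourier transform is

$$\hat w(\omega)=\sum_et_e\,e^{i\omega\cdot z_e}\big(1-e^{i\eta(a_e\omega_1+\omega_2)}\big)^p .$$

Let $\omega_{\max}$ and $\omega_{\min}$ be the larger and smaller of $|\omega_1|,|\omega_2|$, and put $\zeta=\min(1,\eta\,\omega_{\max})$. We have three bounds.

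- Directly, $|\hat w|\le CT\zeta^p$.
- The stencils on a horizontal track are horizontal translates of each other, and their amplitudes sum to zero. We may thus replace $e^{i\omega_1z_e^{(1)}}$ by $e^{i\omega_1z_e^{(1)}}-1$. This gives $|\hat w|\le CT\zeta^p\delta|\omega_1|$.
- By (b), $\hat w(\omega_1,0)=0$. Between $(\omega_1,0)$ and $\omega$, the derivative in the second variable has modulus at most $CT(\delta\zeta^p+\eta\zeta^{p-1})$. Since $\eta/\zeta\le\delta+1/\omega_{\max}$, this gives $|\hat w|\le CT\zeta^p(\delta|\omega_2|+|\omega_2|/\omega_{\max})$.

Bounding the minimum of $\delta|\omega_1|$ and $|\omega_2|/\omega_{\max}$ by their geometric mean yields

$$\min\big(1,\ \delta|\omega_1|,\ \delta|\omega_2|+|\omega_2|/\omega_{\max}\big)\le2\min(1,\delta\,\omega_{\min})^{1/2}.$$

Now $w^\top Kw=\int|\hat w|^2S(\omega_1)S(\omega_2)\,d\omega$. Splitting according to which frequency is larger,

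$$w^\top Kw\le CT^2\int\min(1,\eta|\omega|)^{2p}S(\omega)\,d\omega\int\min(1,\delta|\omega|)S(\omega)\,d\omega .$$

The first integral is $O(\eta^{2\nu}\log(1/\eta))$ because $p\ge\nu$. The second is $O(\delta^\gamma)$ for $\gamma=\min(\nu,1)$, because $\gamma<2\nu$. We may therefore take

$$\lambda_-=CN\eta^{2\nu}\delta^\gamma\log(1/\eta).\tag{7}$$

**Step 6: a sharper bound for $\nu=1/2$.** Here $p=1$ and $\eta=h^2$. Write $[x]$ for a unit mass at $x$. A stencil of unit amplitude, with points $(x,v)$ and $(x',v')$, equals

$$([x]-[x'])\otimes([v]-[0])+([x']-[0])\otimes([v]-[v'])+([x]-[x'])\otimes[0]+[0]\otimes([v]-[v']).$$

After multiplying by $t_e$ and summing over $e$, the last two terms vanish by (b) and (c). Each of the first two is, up to sign, the mixed derivative of the indicator of a rectangle of area at most $2\eta\delta$.

Rectangles of the first type from different vertical tracks are disjoint. The same holds for the second type and horizontal tracks. Hence each point lies in $O(\Delta)$ rectangles, and $w=\partial_1\partial_2\Psi$ with $\|\Psi\|_{L^2}^2\le C\Delta\eta\delta\|w\|^2$. Since $S(\omega)\le C\omega^{-2}$, Plancherel's theorem allows $\lambda_-=C\Delta\eta\delta$.

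**Step 7: parameters.** Lemma 4 applies, with $\sigma^2$ a power of two, once $\lambda_-/\lambda_+\le\varepsilon^4/32$. By (7), some $\delta=(s\chi/\varepsilon)^{-O(1)}$ achieves this, and then $\sigma^2\ge\lambda_-\ge(s\chi/\varepsilon)^{-C}$. For $\nu=1/2$, Step 6 allows $\delta\asymp\varepsilon^4/(\Delta^5\chi^2)$. As $P^2=O(\Delta^4N)$, we then get $\sigma^2\ge c\delta^3/(\Delta^3N)$. ∎

To state the consequences, call $Ax=b$ a *sparse system* with parameters $(s,\Delta,\chi)$ if $A\in[-1,1]^{n\times n}$ has $s$ nonzeros, at most $\Delta$ in each row and column, and $\|A^{-1}\|\le\chi$ with $\chi\ge2$. To *solve* it means to reach relative residual $s^{-C}$, for any prescribed constant $C$. To *solve* a regression problem means to find $\alpha$ within $N^{-C}\|y\|$.

**Corollary 1.** *Fix $\nu>0$, $D\ge2$ and $\beta\ge1$. The following are equivalent.*

1. *For every constant $C$, regression on $[0,1]^D$ with $\sigma^2\ge N^{-C}$ can be solved in time $N^{\beta+o(1)}$.*
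2. *For every constant $C$, sparse systems with $\chi\le s^C$ can be solved in time $s^{\beta+o(1)}$.*

**Corollary 2.** *Let $\kappa(x,x')=e^{-\|x-x'\|_1}$ on $[0,1]^D$, with $D\ge2$. Regression with $\sigma^2\ge1/N$ can be solved in time $N^{1+o(1)}$. If the same is true for all $\sigma^2\ge N^{-1-\theta}$, for some $\theta>0$, then every sparse system with $\Delta\chi\le s^{c\theta}$ can be solved in time $s^{1+o(1)}$. Here $c>0$ is an absolute constant.*

*Proof.* Both corollaries are proved in Appendix A.

The *$k$-Cycle hypothesis* (Ancona et al., 2019) asserts that for each $\theta>0$ there is a $k$ such that directed $k$-cycles in graphs with $m$ edges cannot be detected in time $O(m^{2-\theta})$, even with randomization.

**Corollary 3.** *Fix $\nu>0$, $D\ge2$ and $\beta\ge1$. Suppose that, for every constant $C$, the MLL can be computed within $N^{-C}$ in time $N^{\beta+o(1)}$ for all inputs in $[0,1]^D$ and all $\sigma^2\ge N^{-C}$. Then directed $k$-cycles can be detected in time $m^{\beta+o(1)}$ for every fixed $k$. The same holds with the $N$ posterior variances at the inputs in place of the MLL. Under the $k$-Cycle hypothesis, both tasks require $\beta\ge2$.*

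*Proof.* See Appendix B.

The last corollary needs no hypothesis. It covers inverse Cholesky approximations on the given inputs, with any ordering and any sparsity pattern.

**Corollary 4.** *Fix $\nu>0$, $D\ge2$ and $C>0$. There are constants $c,C'>0$ and arbitrarily large designs in $[0,1]^D$ with the following property. If $0\le\sigma^2\le N^{-C'}$ and*

$$N^{-C}(K+\sigma^2I)^{-1}\preceq LL^\top\preceq N^{C}(K+\sigma^2I)^{-1},$$

*then $L$ has at least $cN^2$ nonzeros.*

*Proof.* See Appendix C.

### 3.4 Outlook and Practical Use

For measured data with a fixed noise level, Theorem 1 removes both the $NM$ and the $M^3$ terms from the cost of the posterior mean. Since $Q\le N$, this remains true when the data cover many lengthscales. The theorem does not compute the log-determinant. Its bound is asymptotic, with logarithmic factors that grow with $D$, and we report no experiments.

The lower bounds concern nearly noise-free data on clustered designs, so they are relevant to applications such as the emulation of deterministic simulators. They are worst-case statements and do not show that random or space-filling designs are hard. The proof of Theorem 2 uses only $S(\omega)\asymp(1+|\omega|)^{-2\nu-1}$, so it applies to every product kernel with this spectral decay.

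## 4 Related Work

Viset et al. (2024) and Greengard et al. (2022) exploit Hankel and Toeplitz structure in the precision matrix. Barnett et al. (2023) observe that the resulting systems can have condition number close to $N/\sigma^2$. Fast exact solvers for product kernels are available on grids and, for half-integer Matérn kernels, in one dimension (Gilboa et al., 2015; Chen et al., 2022). On scattered inputs, fast kernel sums (see Langrené & Warin, 2021) and conjugate gradients give a worst-case bound of about $N^{3/2}/\sigma$. At $\sigma^2=1/N$ that bound is quadratic, whereas Theorem 1 is almost linear on a bounded domain.

The tools behind Theorem 1 are borrowed. Multilevel BFs appear in sparse grids and in the GP model of Nychka et al. (2015). Recursive Chebyshev preconditioning comes from Laplacian solvers (Spielman & Teng, 2014), and sketched leverage scores from Spielman & Srivastava (2011). Sampling along a decreasing sequence of regularizers is used by Kapralov et al. (2014). Musco & Musco (2017) and Dereziński et al. (2025) develop recursive and multilevel sampling for kernel and dense systems. What we add is that sparse rows together with (3) make the levels shrink as fast as the iteration counts grow.

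For Green's functions of elliptic operators, which are closely related to isotropic Matérn kernels, Schäfer et al. (2021a,b) obtain near-linear Cholesky factorizations on homogeneous designs. Angleitner et al. (2021) prove hierarchical approximability of the inverse for related kernels on nonuniform designs. These arguments use ellipticity, which the operators associated with product kernels lack.

The quadratic lower bounds of Backurs et al. (2017) for kernel regression require the dimension to grow with $N$. The closest precedent for Corollary 1 is Kyng & Zhang (2017), who show that several structured classes, including truss stiffness matrices, are as hard as general linear systems. Encoding coefficients in binary is standard in such reductions. For polynomially conditioned sparse systems with $s=O(n)$, the best bounds we know are quadratic in exact arithmetic and above quadratic in bit operations (see Peng & Vempala, 2021). Musco et al. (2018) derive hardness of determinants and related spectral sums from triangle detection. Corollary 3 follows that idea with longer cycles.

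## 5 Conclusion

On scattered inputs, the cost of regression with a tensor product Matérn kernel is governed by the noise. For $\nu\ge1/2$ on a bounded domain, the exact posterior mean takes almost linear time down to $\sigma^2=1/N$. At polynomially small noise, two input dimensions suffice to encode every polynomially conditioned sparse linear system, and the two problems have the same complexity exponent.

For $\nu=1/2$ the transition occurs at $\sigma^2=N^{-1+o(1)}$, unless general sparse systems of small polynomial condition number admit almost linear solvers. For other $\nu$ we have not located the transition exactly. The complexity of the MLL at constant noise also remains open.

## References

- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019.
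- N. Angleitner, M. Faustmann, J. M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763, 2021.
- N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.
- A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.
- A. Barnett, P. Greengard, M. Rachh. Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065, 2023.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.
- H. Chen, L. Ding, R. Tuo. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. *JMLR*, 2022.
- M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
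- R. DeVore, V. Popov. Interpolation of Besov spaces. *Trans. AMS*, 1988.
- E. Gilboa, Y. Saatçi, J. Cunningham. Scaling multidimensional inference for structured Gaussian processes. *IEEE TPAMI*, 2015.
- P. Greengard, M. Rachh, A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- R. Kyng, P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
- N. Langrené, X. Warin. Fast multivariate empirical cumulative distribution function with connection to kernel density estimation. *Comput. Statist. Data Anal.*, 2021.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. *ITCS*, 2018.
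- D. Nychka, S. Bandyopadhyay, D. Hammerling, F. Lindgren, S. Sain. A multiresolution Gaussian process model for the analysis of large spatial datasets. *J. Comput. Graph. Statist.*, 2015.
- P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
- R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.
- C. E. Rasmussen, C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021a.
- F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 2021b.
- A. Solin, S. Särkkä. Hilbert space methods for reduced-rank Gaussian process regression. *Stat. Comput.*, 2020.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
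- D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- F. Viset, A. Kullberg, F. Wesel, A. Solin. Exploiting Hankel–Toeplitz structures for fast computation of kernel precision matrices. *TMLR*, 2024. arXiv:2408.02346.

## Appendix

Appendix A treats linear systems, Appendix B the MLL and the variances, and Appendix C sparse factors.

### A Proof of Corollaries 1 and 2

**From regression to sparse systems.** Take $U,V$ from Lemma 1, with $\xi$ a sufficiently small inverse polynomial in $N$, and consider

$$\begin{bmatrix}\sigma^2I&U\\V^\top&-I\end{bmatrix}\begin{bmatrix}\tilde\alpha\\ z\end{bmatrix}=\begin{bmatrix}y\\0\end{bmatrix}.$$

The matrix has $N\,\mathrm{polylog}\,N$ nonzeros. Its Schur complement $\sigma^2I+UV^\top$ has an inverse of norm at most $2/\sigma^2$, so the whole inverse has polynomial norm. Also, $\|\tilde\alpha-\alpha\|\le2N\xi\sigma^{-4}\|y\|$. After rescaling the entries, statement 2 of Corollary 1 gives statement 1.

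**From sparse systems to regression.** Choose $L=O(\log(\Delta\chi))$ with $2^L\ge C(\Delta\chi)^2$ for a large constant $C$. Round $A$ to a matrix $A'$ with $L$ binary places. Then $\|A-A'\|\le\Delta2^{-L}$ and $\|A'^{-1}\|\le2\chi$.

A relation $v=2z$ can be written with coefficients $\pm1$ and one extra variable, as $z-z'=0$ and $v-z-z'=0$. Using this device, let $Bu=0$ define the following variables from free variables $x_1,\dots,x_n$:

- the halving chains $x_i/2,\dots,x_i/2^L$;
- the outputs $(A'x)_r$, each a signed sum of members of these chains and of the $x_i$;
- the doubling chains $2(A'x)_r,\dots,2^L(A'x)_r$.

The matrix $B$ has $O(sL)$ nonzeros, with $O(\Delta L)$ in each row and column. Its kernel consists of the resulting vectors $u(x)$.

For an arbitrary $u$ with free variables $x$, substitution gives $u-u(x)=M_0Bu$. The matrix $M_0$ has $(\Delta L)^{O(1)}$ nonzeros in each row and column, each of size at most $2^L(\Delta L)^{O(1)}$. Hence the nonzero singular values of $B$ are at least $(\Delta\chi)^{-O(1)}$. Apply Theorem 2 to $B$.

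Given $b$, define $u_0$ by giving the outputs and doubling chains the values they would have if $A'x=b$, and setting the other variables to zero. Take $y=Eu_0$. Then $P_Zy=Eu(\hat x)$, where $\hat x$ minimizes $\|E(u(x)-u_0)\|$. At $x^*=A'^{-1}b$, only the free variables and halving chains contribute to this norm. Therefore

$$2^L\|A'\hat x-b\|\le\|E(u(\hat x)-u_0)\|\le\|E(u(x^*)-u_0)\|\le C\sqrt{\Delta L}\,\chi\|b\|.$$

By the choice of $L$, this and the rounding bound give $\|A\hat x-b\|\le\|b\|/4$.

Each $\hat x_i$ is a coordinate of $P_Zy$, and $\|\sigma^2\alpha-P_Zy\|\le\varepsilon\|y\|$. Moreover, $\|y\|\le(\Delta\chi)^{O(1)}\|b\|$ and $\|A\|\le\Delta$. For a suitable $\varepsilon=(\Delta\chi)^{-O(1)}$, one regression solve to accuracy $\varepsilon$ thus halves the residual. Repeating this $O(\log s)$ times on the same design solves the system.

The design has $\sqrt s\le n\le N=O(s\log(\Delta\chi))$. If $\chi$ is polynomial in $s$, the noise is inverse polynomial in $N$. This completes Corollary 1.

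For $\nu=1/2$, Theorem 2 gives $\sigma^2\ge N^{-1}(\Delta\chi)^{-O(1)}$. This is at least $N^{-1-\theta}$ when $\Delta\chi\le s^{c\theta}$ and $c$ is small. Together with Theorem 1 for $Q\le2^D$, this proves Corollary 2. ∎

### B Proof of Corollary 3

Fix $k\ge3$. Following Alon et al. (1995), color the vertices randomly with residues modulo $k$, and keep the edges that raise the color by one. Split each vertex of color zero into a source $v$ and a sink $v'$. The resulting graph has $k+1$ layers and size $O(m)$.

If the original graph has a $k$-cycle, then with constant probability some $v$ is joined to its own $v'$ by a path of length $k$. Otherwise this never happens. We may ignore directions, since a walk of length $k$ from the first layer to the last cannot step back. Let $A$ be the undirected adjacency matrix.

Let $\rho<\vartheta$ be powers of two, both inverse polynomial in $m$. As in Appendix A, let $B$ define from free variables $x_v$:

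- halving chains down to $\rho x_v$;
- a variable $\vartheta x_u-\vartheta x_v$ for each edge $uv$;
- two *probes* $\rho x_v\pm\rho x_{v'}$ for each source $v$.

Then $B$ has $O(m\log m)$ nonzeros, and its nonzero singular values are at least $m^{-O(1)}$. Apply Theorem 2.

Each edge variable and each probe occurs in one equation, so its column of $E$ has squared norm $e_0$. The cross terms of the two probes of $v$ cancel. Hence $\|Eu(x)\|^2=x^\top Hx$, where

$$H=W-e_0\vartheta^2A\succeq I$$

and $W$ is diagonal with entries in $[1,Cm]$.

Put $\Theta=\sum_v(H^{-1})_{vv'}$, summed over sources. The Neumann series of $H^{-1}$ is a sum of nonnegative weights of walks. If a path of the required kind exists, then $\Theta\ge\vartheta^{2k}(Cm)^{-k-1}$. Otherwise $\Theta\le Cm(Cm\vartheta^2)^{k+1}$. Taking $\vartheta\le(2Cm)^{-k-2}$ separates the two bounds by a factor of four.

For each probe, choose an input at which its column of $E$ equals one. Let $I_+$ and $I_-$ collect these inputs for the two signs. The diagonal entry of $P_Z$ at such an input is

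$$\rho^2\big((H^{-1})_{vv}+(H^{-1})_{v'v'}\pm2(H^{-1})_{vv'}\big).$$

Writing $G[I_\pm]$ for the principal submatrices, we obtain

$$\operatorname{tr}G[I_+]-\operatorname{tr}G[I_-]=4\rho^2\Theta+O(m\varepsilon).\tag{8}$$

The posterior variances are $\sigma^2(1-G_{nn})$, so they determine the left side of (8).

For the MLL, take $y=0$ and observe the inputs of $I_\pm$ a second time. By the Schur complement formula, the log-determinant increases by

$$\log\det\big(\sigma^2(2I-G[I_\pm])\big)=|I_\pm|\log(2\sigma^2)-\tfrac12\operatorname{tr}G[I_\pm]+O\big(m(\rho^2+\varepsilon)^2\big).$$

Here we used $\|G[I_\pm]\|\le2\rho^2+\varepsilon$, which follows from $H\succeq I$. Thus the MLLs of the two enlarged designs determine $4\rho^2\Theta$ within $O(m\rho^4+m\varepsilon)$.

Choose $\rho$, then $\varepsilon$, then the output accuracy to be sufficiently small inverse polynomials in $m$. Either computation then distinguishes the two cases, on $O(m\log m)$ inputs with inverse polynomial noise. ∎

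### C Proof of Corollary 4

For all large $n$ there is a 0–1 matrix $B$ with $n$ columns, at most $n/2$ rows, and a constant number of ones per column, such that $\|u\|_1\le C_1\|Bu\|_1$ whenever $u$ has at most $c_1n$ nonzeros. Adjacency matrices of unbalanced expanders have this property (Berinde et al., 2008). Delete any zero rows and carry out Steps 1–5 of the proof of Theorem 2, leaving $\delta$ free. Then $N=\Theta(n)$ and $\dim Z\ge n/2$. The bounds (4), (6) and (7) do not involve $\chi$.

Call $w$ *light* if it has at most $c_1n$ nonzeros. The vector $u$ in (4) consists of coordinates of $w$. So for light $w$ we have $\|u\|\le C_1\sqrt n\|Bu\|$, and (4) gives $\|w\|\le N^{O(1)}\|Fw\|$. By (6),

$$w^\top Kw\ge\lambda_0\|w\|^2\quad\text{for light }w,\qquad \lambda_0=\eta^{2\nu}N^{-O(1)},$$

where the exponent does not depend on $\delta$. By (7), some inverse polynomial $\delta$ gives $\lambda_0>2N^{2C+1}\lambda_-$. Choose $C'$ with $N^{-C'}\le\lambda_-$.

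Put $\Sigma=K+\sigma^2I$, and let $L$ be as in the corollary. Its upper bound gives $\operatorname{tr}(L^\top\Sigma L)\le N^{C+1}$. Hence the squared norms of the light columns of $L$ sum to at most $N^{C+1}/\lambda_0$.

Suppose that fewer than $n/2$ columns are not light. Then some unit vector $z\in Z$ is orthogonal to all of those columns, and

$$\frac{N^{C+1}}{\lambda_0}\ge z^\top LL^\top z\ge N^{-C}z^\top\Sigma^{-1}z\ge\frac{N^{-C}}{z^\top\Sigma z}\ge\frac{N^{-C}}{2\lambda_-}.$$

This contradicts the choice of $\delta$. So at least $n/2$ columns of $L$ have more than $c_1n$ nonzeros each. ∎
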